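# Heavy-tailed Katz centrality on bounded-degree random networks and the solutions of the cavity equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Katz centrality of a network is defined for every attenuation $\alpha<1/\lambda_{\max}$. Bartolucci, Caravelli, Caccioli and Vivo proposed cavity equations that compute its distribution from $\alpha$ and the degree distribution alone. We determine how far this description extends, for non-regular degree distributions with minimum degree at least 3 and fixed maximum degree $\Delta$. We prove that (i) whenever the equations have a nonnegative solution, they have exactly a one-parameter family of them, and all but one have a power-law tail of index $s<1$; (ii) on the configuration model, with or without a small pendant tree, the centralities follow these solutions throughout the allowed range of $\alpha$; and (iii) every nonnegative solution arises as a limit on such networks, the heavy-tailed ones when $\alpha\lambda_{\max}\to1$. No pendant tree is needed to obtain heavy tails if the mean excess degree is below $\sqrt{\Delta-1}$. When one node is given a large fixed number of leaves, we show that the finite-mean solution is valid down to $1-\alpha\lambda_{\max}=N^{-1/s+o(1)}$ and no further, and we obtain the limit law of the localized eigenvector centrality.

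## I. INTRODUCTION

Ranking the nodes of a network is a basic task in the study of complex systems. A score is easier to interpret when one knows how it would be distributed if the links were placed at random. This is a hard question for the Katz centrality [1], which counts all walks leaving a node, with a discount $\alpha$ per step, and so depends on the whole network.

Bartolucci, Caravelli, Caccioli and Vivo [2] addressed it with the cavity method. They derived distributional equations whose only inputs are $\alpha$ and the degree distribution $p(k)$, solved them numerically, and found close agreement with simulations. Their one restriction on $\alpha$ is that the walk series converge, that is, $\alpha<1/\lambda_{\max}$. They do not ask whether the solution is unique, or whether it describes the network in this entire range.

Rigorous work on Katz centrality includes concentration results for networks with growing degrees [3], and local convergence under a condition on the largest eigenvalue (see [4, Sec. 4.3]). When $\alpha\lambda_{\max}$ stays away from 1, one can simply truncate the series. At the other end of the range lies the eigenvector centrality, which can localize on hubs [5,6]. It has been studied with non-rigorous cavity arguments [7], and fat tails have been reported for its entries [8]. Power-law solutions of linearized cavity equations go back to the theory of localization [9].

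The closest mathematical results concern the smoothing transform. Durrett and Liggett [10] found its heavy-tailed fixed points, and Alsmeyer and Meiners [11] showed that solutions of the inhomogeneous equation are a minimal solution plus a stable term (see [12] for a multivariate version). These theorems require weights independent of the inputs. In the equations of [2] the weights are functions of the inputs. Moreover, a list of fixed points does not say which ones occur on finite networks.

In this paper we answer both questions when $p$ is non-regular and supported on $\{3,\dots,\Delta\}$. We find all nonnegative solutions and show how the network selects among them. As $\alpha$ increases, the centralities first follow the finite-mean solution. If that solution still exists at the limiting value of $1/\lambda_{\max}$, they then pass through a continuum of infinite-mean solutions, while $\alpha$ changes by a vanishing amount. The equations of [2] therefore hold over the whole allowed range, but $p$ and the limit of $\alpha$ do not determine the distribution.

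Section II fixes the model, and Section III solves the cavity equations. Section IV proves convergence on finite networks, and Section V realizes every solution. Section VI locates the breakdown of the finite-mean solution for a single hub. Section VII lists what remains open.

## II. KATZ CENTRALITY AND CAVITY EQUATIONS

We identify a graph with its adjacency matrix $G$, and call $\alpha$ *admissible* if $0<\alpha<1/\lambda_{\max}(G)$. Put
$$R^G=\sum_{n\ge0}\alpha^nG^n,\qquad x^G=R^G\mathbf 1 .\tag{1}$$
The Katz centrality of node $i$ is $x_i-1$. These sums over walks increase with $\alpha$ and with the edge set. Neighbors satisfy $x_i\ge\alpha x_j$, and the same holds for each column of $R^G$. If $G$ has $|G|$ nodes, then
$$\sum_i x_i^2\le |G|\,(1-\alpha\lambda_{\max})^{-2}.\tag{2}$$

**Throughout, $p$ is supported on $\{3,\dots,\Delta\}$ and $0<p(\Delta)<1$.** Let $c$ be its mean, and set
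$$q(j)=\frac{(j+1)p(j+1)}{c},\quad m=\sum_j jq(j),\quad b=\Delta-1,\quad \alpha_0=\frac1{2\sqrt b}.$$
The cavity recursion of [2] is
$$V=\frac{1}{1-\alpha^2\sum_{\ell=1}^jV_\ell},\qquad \mu=V\Big(1+\alpha\sum_{\ell=1}^j\mu_\ell\Big).\tag{3}$$
A *solution* is a law $\pi$ on $[0,\infty)^2$ that is reproduced by (3) when $j\sim q$ and the pairs $(\mu_\ell,V_\ell)$ are independent with law $\pi$. Its *node law* is the law of $\mu$ in (3) when $j\sim p$ instead. This is the prediction for $x_i$.

Let $G_0$ be the configuration model, a uniform pairing of half-edges on nodes $1,\dots,N$. The degrees lie in the support of $p$, and their frequencies converge to $p$. The network $G$ is $G_0$ together with a *pendant tree* $F$, possibly trivial. This tree is deterministic, has bounded degrees and $o(N)$ nodes, and meets $G_0$ only at node 1. We write $P_{G,\alpha}$ for the empirical law of $x_1,\dots,x_N$.

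We use two standard facts about $G_0$.

- It converges locally to the branching tree with root degree $p$ and offspring law $q$ [13].
- With high probability (whp) it is an expander: every set of $n\le N/2$ nodes has at least a constant times $n$ outgoing edges [14].

The letter $C$ denotes constants, and $\asymp$ means equality up to positive constant factors.

## III. SOLUTIONS OF THE CAVITY EQUATIONS

### A. The minimal solution

Let $T$ be a Galton–Watson tree with offspring law $q$. Write $|v|$ for the generation of $v$, $T_v$ for the subtree rooted at $v$, and $\ell$ for a child of the root. For a function $X$ of the tree, put $X_v=X(T_v)$.

Let $V^0$ be the sum of $\alpha^{\text{length}}$ over closed walks from the root, and $\mu^0$ the sum over all walks from the root. They obey (3), with the fraction read as a geometric series. They are the increasing limits of the iterates of (3) started from zero.

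Given any solution, Kolmogorov's extension theorem provides fields $(\mu_v,V_v)$ obeying (3) at every vertex. Given the first $n$ generations, the decorated subtrees in generation $n$ are independent copies of the whole. Monotonicity gives $\mu\ge\mu^0$ and $V\ge V^0$.

The top eigenvalues of finite complete $b$-ary trees tend to $2\sqrt b$. So if $\alpha>\alpha_0$, then $V^0=\infty$ with positive probability, and there is no solution. The same argument with large stars shows that an unbounded degree distribution admits no nonnegative solution for any $\alpha>0$. This is why we fix $\Delta$.

From now on $\alpha\le\alpha_0$. Induction in (3) gives $1\le V^0\le2$, so $g=\alpha V^0$ satisfies
$$\alpha\le g\le2\alpha\le2^{-1/2}.\tag{4}$$
The series for $V^0$ is dominated term by term by that of the complete $b$-ary tree. Hence, uniformly in $T$, it is continuous in $\alpha$ and its truncations converge, geometrically if $\alpha<\alpha_0$.

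Let $L_v$ be the product of $g_w$ over the strict ancestors $w$ of $v$. Cutting walks at last visits gives $\mu^0=\sum_vL_vV^0_v$.

### B. The tail exponent

If a vertex has $g=\xi$, and the values of its siblings sum to $\sigma$, its parent has the value
$$\tau_\sigma(\xi)=(\alpha^{-1}-\sigma-\xi)^{-1}.$$
This map sends $I=[0,2\alpha]$ into $[\alpha,2\alpha]$, with $0<\tau_\sigma'\le\frac12$ and $0<(\log\tau_\sigma)'\le1$. Thus $0\le\partial\log L_v/\partial g_v\le2$. Let $\bar L_v$ be $L_v$ computed with $g_v$ replaced by zero. It is independent of $T_v$, and
$$\bar L_v\le L_v\le e^2\bar L_v.\tag{5}$$

Now let $\sigma$ be a sum of $j-1$ independent copies of $g$, with $j$ drawn from $jq(j)/m$. On Lipschitz functions on $I$, define
$$\mathcal P_zf(\xi)=m\,\mathbb E\big[\tau_\sigma(\xi)^zf(\tau_\sigma(\xi))\big].$$
Following a line of ancestors gives $\mathbb E\sum_{|v|=n}L_v^z=\mathbb E\,\mathcal P_z^n1(g)$. For real $z\ge0$, the maximum of $\mathcal P_z^n1$ is submultiplicative in $n$ and its minimum is supermultiplicative. Their ratio is at most $e^{2z}$. So there is a number $\rho(z)$ with
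$$\mathcal P_z^n1\asymp\mathbb E\sum_{|v|=n}L_v^z\asymp\rho(z)^n.\tag{6}$$

We have $\rho(0)=m>1$ and $\alpha^\varepsilon\le\rho(z+\varepsilon)/\rho(z)\le(2\alpha)^\varepsilon$. Hence $\rho(s)=1$ has a unique root $s=s(\alpha)$, and
$$\frac{\log m}{-\log\alpha}\le s(\alpha)\le\frac{\log m}{-\log(2\alpha)}.\tag{7}$$
Since $g/\alpha$ increases with $\alpha$ and is continuous uniformly in $T$, the function $s$ is continuous and strictly increasing. Define
$$\mathcal A=\{\alpha\in(0,\alpha_0]:s(\alpha)<1\},\qquad\alpha_c=\sup\mathcal A .$$

Put $W^{(n)}=\sum_{|v|=n}L_v^s$, so that $\mathbb EW^{(n)}\asymp1$. Sorting pairs of vertices by their last common ancestor and using (5) gives
$$\mathbb E(W^{(n)})^2\le C\sum_k\rho(2s)^k<\infty.$$
The map $X\mapsto g^s\sum_\ell X_\ell$ is bounded on $L^2$ and sends $W^{(n)}$ to $W^{(n+1)}$. A weak limit point of the Cesàro means of $W^{(n)}$ is therefore fixed by it. After normalization we obtain $W\ge0$ with
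$$W=g^s\sum_\ell W_\ell,\qquad\mathbb EW=1,\qquad\mathbb EW^2<\infty.\tag{8}$$
The probability that $W=0$ is a fixed point below 1 of the generating function of $q$. Every vertex has at least two children, so this probability is zero.

### C. The full set of solutions

Let $S$ be independent of the tree, with the positive stable law $\mathbb Ee^{-yS}=e^{-y^s}$.

**Theorem 1.** *A solution exists if and only if $\alpha\in\mathcal A$. The solutions are then exactly the laws of*
$$\big(\mu^0+(tW)^{1/s}S,\;V^0\big),\qquad t\ge0.$$
*Let $P_{\alpha,t}$ be the corresponding node law. It has finite mean for $t=0$. For $t>0$ it satisfies $P_{\alpha,t}(x>y)\sim C_\alpha\,t\,y^{-s}$ as $y\to\infty$, with $C_\alpha>0$.*

If $s\ge1$, then $\mu^0\ge\sum_{k<n}W^{(k)}$ for all $n$. The Paley–Zygmund inequality shows that $\mu^0=\infty$ with positive probability, so there is no solution. If $s<1$, then $\mathbb E\mu^0<\infty$ by (6). The displayed laws are solutions, by (8) and stability.

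Their node laws have the form $x^0+(t\widetilde W)^{1/s}S$. Here $x^0\sim P_{\alpha,0}$ and $\widetilde W=(\alpha\widetilde V)^s\sum_\ell W_\ell$, the root has degree law $p$, and its variance field is $\widetilde V\le4$. The tail follows from $\mathbb P(S>y)\sim y^{-s}/\Gamma(1-s)$ by dominated convergence.

It remains to exclude other solutions. For any solution, (3) gives $V-V^0=g\,\alpha V\sum_\ell(V_\ell-V_\ell^0)$. Let $L'_v$ be the product of $\alpha V_w$ over the strict ancestors of $v$. Iterating,
$$0\le V-V^0\le2^{-n/2}\sum_{|v|=n}L'_vV_v\le2^{-n/2}\mu .$$
So $V=V^0$, and $u=\mu-\mu^0\ge0$ obeys $u=g\sum_\ell u_\ell$.

Following the disintegration idea used in [11], set
$$\Psi(y)=-\log\mathbb E[e^{-yu}\mid T],\qquad D(y)=1-e^{-\Psi(y)}.$$
Both are finite and nondecreasing, and $D$ is concave. Given $T$, the $u_\ell$ are independent, so
$$\Psi(y)=\sum_\ell\Psi_\ell(gy),\qquad D(y)\le\sum_\ell D_\ell(gy).\tag{9}$$
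We must show that $\Psi(y)=tWy^s$.

**Lemma 1.** *$\mathbb ED(y)\le Cy^s$ for all $y>0$.*

*Proof.* Put $K=e^2/\alpha$ and $\mathcal V_y=\{v:y\le\bar L_v\le Ky\}$. By (4) and (5), an ancestor and a descendant in $\mathcal V_y$ are a bounded distance apart. So $\mathcal V_y$ is a union of boundedly many antichains. If $Ky<1$, it contains the first vertex with $L_v\le Ky$ on every ray. Iterating (8) then gives
$$W\le\sum_{v\in\mathcal V_y}L_v^sW_v\le CW,$$
and the upper bound holds for every $y$. Taking expectations, $\mathbb E|\mathcal V_y|\asymp y^{-s}$ for small $y$. Summing the upper bound over geometric scales,
$$\mathbb E\#\{v:\bar L_v\ge y\}\le Cy^{-s}\qquad(y>0).\tag{10}$$

Let $\Sigma=\sum_{v\in\mathcal V_y}D_v(y)$ and $A=y^{-s}\mathbb ED(y)$. For small $y$ we have $\mathbb E\Sigma\asymp A$. Also $\Sigma\le C\Psi(1)$ by (9).

In $\mathbb E\Sigma^2$, pairs on a common ray contribute at most $CA$. Any other pair lies in two distinct child subtrees of its last common ancestor $w$. Each member has $\bar L$-weight at least $y/(e^2\bar L_w)$ within its own subtree. By independence and (10), these pairs contribute at most $CA^2\,\mathbb E\sum_w\bar L_w^{2s}\le CA^2$.

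If $A$ were unbounded as $y\to0$, the Paley–Zygmund inequality would give $\Psi(1)=\infty$ with positive probability. For $y$ bounded away from zero, use $D\le1$. ∎

**Lemma 2.** *Let $X(y)\ge0$ be a function of $T$, continuous and nondecreasing in $y>0$. Suppose $X(y)=\sum_\ell X_\ell(gy)$ and $\mathbb EX(y)\le Cy^s$. Then $X(y)=tWy^s$ for a constant $t\geq 0$.*

In particular, $W$ is unique. The proof uses the Fourier approach of renewal theory for transfer operators, as in [15].

*Proof.* Take $z=s+i\omega$. The derivative bounds on $\tau_\sigma$ and (6) give
$$\|\mathcal P_z^nf\|_{\rm Lip}\le C2^{-n}\|f\|_{\rm Lip}+C_z\|f\|_\infty .$$
The Lipschitz unit ball is compact in the supremum norm. By Hennion's theorem [16], these two facts bound the essential spectral radius by $\frac12$. Thus $1-\mathcal P_z$ is Fredholm of index zero. A limit point of the Cesàro means of $\mathcal P_s^n1$ is a Lipschitz function $h>0$ with $\mathcal P_sh=h$.

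Suppose $\mathcal P_zf=f\ne0$, and put $\varphi=f/h$. Then $\varphi(\xi)$ is an average, with positive weights, of $\tau_\sigma(\xi)^{i\omega}\varphi(\tau_\sigma(\xi))$. At a maximum point of $|\varphi|$, this quantity must equal $\varphi(\xi)$ for every $\sigma$ in the support. Iterating $\tau_\sigma$, we find that its fixed point $\xi_\sigma$ is a maximum point and that $\xi_\sigma^{i\omega}=1$.

The support of $\sigma$ is infinite. Indeed, choose $j<b$ with $q(j)>0$. The trees with $b$ children per vertex for $n$ generations, and $j$ thereafter, give distinct points in the support of $g$. Hence there are infinitely many $\xi_\sigma\in[\alpha,2\alpha]$, which forces $\omega=0$.

For $\omega=0$, subtract from $f$ a multiple of $h$ so that it vanishes at one $\xi_\sigma$. It then vanishes identically. So $1-\mathcal P_{s+i\omega}$ is invertible for $\omega\ne0$, while $1-\mathcal P_s$ has one-dimensional kernel and cokernel.

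Now put $Y(r)=e^{-sr}X(e^r)$, so that $Y(r)=g^s\sum_\ell Y_\ell(r+\log g)$. The function $\nu_r(f)=\mathbb E[f(g)Y(r)]$ is bounded and continuous in $r$. For a test function $\Phi(\xi,r)$ decaying rapidly in $r$, the recursion gives
$$\int\mathbb E[\Phi(g,r)Y(r)]\,dr=\int\mathbb E\big[m\,\tau_\sigma(g)^s\,\Phi\big(\tau_\sigma(g),r-\log\tau_\sigma(g)\big)Y(r)\big]\,dr,\tag{11}$$
with $\sigma$ independent of $T$. For $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, choose
$$\Phi(\cdot,r)=\int\chi(\omega)e^{-i\omega r}(1-\mathcal P_{s+i\omega})^{-1}f\,d\omega .$$
Then (11) becomes $\int\hat\chi(r)\nu_r(f)\,dr=0$. A bounded function whose Fourier transform is supported at zero is constant. So $\nu_r=\nu$ does not depend on $r$.

With a product test function, (11) now gives $\nu\mathcal P_s=\nu$. The nonzero functional $f\mapsto\mathbb E[f(g)W]$ has the same property. Hence, for some $t$, the difference $Z(r)=Y(r)-tW$ satisfies $\mathbb E[Z(r)\mid g]=0$ for every $r$. By continuity and dominated convergence, this remains true when $r$ is a bounded function of $g$.

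Finally, $Z(r)=\sum_{|v|=n}L_v^sZ_v(r+\log L_v)$. Given $g_v$ and the tree outside $T_v$, the weight $L_v$ is known, so the term indexed by $v$ has mean zero. Thus $Z(r)$ has conditional mean zero given the first $n$ generations. Letting $n\to\infty$ gives $Z(r)=0$. ∎

*End of the proof of Theorem 1.* By (9), the sums $\sum_{|v|=n}D_v(L_vy)$ increase to a limit $X(y)$ with $D\le X\le\Psi$. This limit is concave and nondecreasing, and it obeys the recursion of Lemma 2. Lemma 1, (5) and (6) give $\mathbb EX(y)\le Cy^s$. So $X(y)=tWy^s$.

It follows that $D_v(L_vy)\le ty^sL_v^sW_v$. The maximum of this bound over generation $n$ tends to zero almost surely, because $\mathbb E\sum_{|v|=n}L_v^{2s}W_v^2\le C\rho(2s)^n$. Therefore
$$\Psi(y)=-\sum_{|v|=n}\log\big(1-D_v(L_vy)\big)\longrightarrow tWy^s.\qquad∎$$

## IV. KATZ CENTRALITY ON A LARGE RANDOM GRAPH

Near $1/\lambda_{\max}$ the distribution changes too quickly to be parametrized by $\alpha$. We use instead
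$$\Theta(P)=\int x^{-1}\,dP(x).$$
When $G$ is connected, $\Theta(P_{G,\alpha})$ decreases continuously and strictly from 1 to 0 over the admissible range. Let $\alpha_G(\theta)$ be its inverse. For $a>0$, define the curve
$$\Gamma_a=\{(\alpha,t):\alpha\in\mathcal A,\ \alpha\le a,\ t\ge0,\ \text{and }t=0\text{ if }\alpha<a\}.$$
The function $\Theta(P_{\alpha,t})$ is strictly decreasing along this curve.

**Theorem 2.** *Suppose $1/\lambda_{\max}(G)$ converges in distribution to a possibly random $a$, as it always does along a subsequence. Fix $\theta\in(0,1)$. Almost surely there is exactly one $(\alpha,t)\in\Gamma_a$ with $\Theta(P_{\alpha,t})=\theta$, and*
$$\big(1/\lambda_{\max},\ \alpha_G(\theta),\ P_{G,\alpha_G(\theta)}\big)\longrightarrow(a,\alpha,P_{\alpha,t})\quad\text{in distribution.}$$

Let $d(P,P')$ be the Wasserstein-1 distance between the laws of $1/x$. Both the empirical and the limiting family are stochastically monotone, so within each this distance equals $|\theta-\theta'|$. For constant $a$, convergence in $d$ is therefore uniform over the admissible range.

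The difficulty is that $\|R^G\|$ may diverge and $\alpha_G(\theta)$ depends on the whole graph. We use a switching of edges, related to the local resampling of [17], and control it through the positivity of walk sums.

*Proof. Step 1: tightness.* If $d_{\max}$ is the maximum degree, then $1/x_i\ge1-\alpha d_{\max}$, so $\alpha_G(\theta)\ge(1-\theta)/d_{\max}$. At $\alpha_G(\theta)$, at least $\theta N/2$ nodes have $x_i\le2/\theta$. By expansion, all but $\varepsilon N$ nodes lie within a distance $r(\varepsilon,\theta)$ of these. Each step costs at most a factor $1/\alpha$. Thus $x_i=O_P(1)$ at a uniformly random node.

Let a half-edge $e$ be paired to a half-edge of node $j$. Define its incoming field by
$$M_G(e)=\big(x_j^{G\setminus e},R_{jj}^{G\setminus e}\big),$$
where $G\setminus e$ omits the edge containing $e$. Both coordinates lie in $[1,x_j^G]$. So the empirical law $\pi_G$ of these fields at $\alpha_G(\theta)$ is also tight.

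*Step 2: the switching.* Fix $k$ with $p(k)>0$. Independently of $G$, choose a uniform node $o$ of degree $k$, with half-edges $h_1,\dots,h_k$, and independent uniform half-edges $e_1,\dots,e_k$. Exchange $h_r$ and $e_r$ in the pairing for every $r$, doing nothing if these half-edges are not distinct. Call the result $G^*$. Given the choices, $(G,G^*)$ is exchangeable. In particular, $G^*$ is independent of them.

Whp the switching replaces edges $oj_r$ and $i_rj'_r$ by $oj'_r$ and $i_rj_r$. Here $i_r$ owns $e_r$, and the $3k+1$ *terminals* $o,i_r,j_r,j'_r$ are distinct and different from node 1. Let $H$ be the common part of the two graphs. Given either graph, each terminal equals any specified node with probability at most $C/N$. So Step 1 applies to the terminals in both graphs.

At any attenuation $\beta\le\alpha_G(\theta)$, summing the resolvent identity gives
$$\sum_i(x_i^G-x_i^H)=\beta\sum_{u,v}x_u^H(G-H)_{uv}x_v^G=O_P(1).\tag{12}$$
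The analogous bound holds for $G^*$.

Fix a small $\eta>0$ and take $\beta=\min\{\alpha_G(\theta),\alpha_{G^*}(\theta-\eta)\}$. By (12), the values of $\Theta$ for the two graphs at $\beta$ differ by $O_P(1/N)$. If the second entry were the minimum, they would differ by at least $\eta$. With the symmetric argument, this proves that whp
$$\alpha_{G^*}(\theta+\eta)\le\alpha_G(\theta)\le\alpha_{G^*}(\theta-\eta).\tag{13}$$

Across this interval, $1/x_i^{G^*}$ changes monotonically, by $2\eta$ on average. Let $\eta\to0$ and use tightness. Replacing $\alpha_{G^*}(\theta)$ by $\alpha_G(\theta)$ then changes $x^{G^*}$ by $o_P(1)$ at a random node or a terminal. The same holds for the fields, which count subsets of the same walks.

*Step 3: the recursion.* Work at $\alpha=\alpha_G(\theta)$. In $G$, the terminals form independently placed groups: $\{o,j_1,\dots,j_k\}$ and the pairs $\{i_r,j'_r\}$. In $G^*$ the groups are $\{o,j'_1,\dots,j'_k\}$ and $\{i_r,j_r\}$.

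Any two distinct terminals $u,v$ belong to different groups in at least one of the graphs. In that graph $\sum_wR_{uw}=x_u=O_P(1)$, using (13) in the case of $G^*$. Markov's inequality and monotonicity in the edge set give $R^H_{uv}=O_P(1/N)$.

Let $J$ be a graph between $H$ and either $G$ or $G^*$. At terminals, the resolvent identity now reduces to
$$\begin{aligned}x^J_u&=x^H_u+\alpha R^H_{uu}\sum_v(J-H)_{uv}x^J_v+o_P(1),\\ R^J_{uw}&=R^H_{uu}\Big(\delta_{uw}+\alpha\sum_v(J-H)_{uv}R^J_{vw}\Big)+o_P(1).\end{aligned}\tag{14}$$
Put $(\mu_r,V_r)=(x^H_{j_r},R^H_{j_rj_r})$. Taking $J=G\setminus h_r$ and $J=G^*\setminus e_r$ gives
$$M_G(h_r)=(\mu_r,V_r)+o_P(1)=M_{G^*}(e_r)+o_P(1).\tag{15}$$

The field leaving $o$ through $h_k$ is $(\mu,V)=(x_o^J,R^J_{oo})$ with $J=G\setminus h_k$. Since $o$ is isolated in $H$, (14) gives
$$V\Big(1-\alpha^2\sum_{r<k}V_r\Big)=1+o_P(1),\qquad\mu\Big(1-\alpha^2\sum_{r<k}V_r\Big)=1+\alpha\sum_{r<k}\mu_r+o_P(1).\tag{16}$$
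As $V$ is tight, the bracket is positive and bounded away from zero in probability. The same holds for every half-edge of $o$. With $J=G$, we obtain (16) for $(x_o,R_{oo})$, with sums over all $k$ neighbors.

*Step 4: independence.* Take bounded Lipschitz functions $f_1,\dots,f_k$. Let $X(G)$ be the average of $\prod_rf_r(M_G(h_r))$ over the choice of $o$. Let $Y(G)=\prod_r\int f_r\,d\pi_G$ and $Z=X-Y$.

At a common attenuation, deleting the switched edges changes any other field from $j$ by at most $x_j^G-x_j^H$. By (12) and the end of Step 2, $Z(G)-Z(G^*)=o_P(1)$. Hence (15) gives
$$\mathbb E[ZX]=\mathbb E\Big[Z(G)\prod_rf_r(M_G(h_r))\Big]=\mathbb E\Big[Z(G^*)\prod_rf_r(M_{G^*}(e_r))\Big]+o(1).$$
The last expectation is $\mathbb E[ZY]$, because the $e_r$ are independent of each other and of $G^*$. Thus $\mathbb EZ^2\to0$.

*Step 5: the limit.* Take a subsequential limit $(a,\alpha,\pi,P)$ of $(1/\lambda_{\max},\alpha_G(\theta),\pi_G,P_{G,\alpha_G(\theta)})$, realized almost surely by Skorokhod's theorem. By Step 4, the empirical law of the incoming fields at nodes of degree $k$ tends to $\pi^{\otimes k}$. By (16), $\pi$ is a solution with node law $P$.

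Theorem 1 gives $\alpha\in\mathcal A$ and $P=P_{\alpha,t}$. Clearly $\alpha\le a$ and $\Theta(P)=\theta$. If $\alpha<a$, then (2) shows that $P$ has a finite second moment, so $t=0$. Hence $(\alpha,t)\in\Gamma_a$. This point is determined by $a$ and $\theta$, so the whole sequence converges. ∎

## V. NETWORKS WITH HEAVY-TAILED CENTRALITY

The curve $\Gamma_a$ contains heavy-tailed laws exactly when $a\in\mathcal A$. We now determine which values of $a$ can occur.

**Theorem 3.**

*(i) For the configuration model itself, $1/\lambda_{\max}(G_0)\to\alpha_c$ in probability. If $s(\alpha_0)<1$, then for every $t\ge0$ there are admissible, graph-dependent $\alpha_N\to\alpha_0$ with $P_{G_0,\alpha_N}\to P_{\alpha_0,t}$ in probability. If $s(\alpha_0)\ge1$, all limits in Theorem 2 have $t=0$.*

*(ii) For every $\alpha\in\mathcal A$ there are pendant trees, whose size grows as slowly as desired, with $1/\lambda_{\max}(G)\to\alpha$ in probability. On these networks every $P_{\alpha,t}$, $t\ge0$, is the limit in probability of $P_{G,\alpha_N}$ for suitable admissible $\alpha_N\to\alpha$.*

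*Proof.* By Theorem 2, only the eigenvalue statements need proof.

(i) Let $a$ be a subsequential limit of $1/\lambda_{\max}$. Jensen's inequality and (2) give $\theta\ge1-\alpha_G(\theta)\lambda_{\max}$. So the limit in Theorem 2 satisfies $(1-\theta)a\le\alpha\le\alpha_c$. Letting $\theta\to0$ gives $a\le\alpha_c$.

For the reverse inequality we use a bound of the type proved in [18]. Fix $\varepsilon\in(0,\frac12)$. For small $\delta$, the probability that some set of $n\le\delta N$ nodes spans more than $(1+\varepsilon)n$ edges is at most
$$\sum_{1\le n\le\delta N}\binom Nn2^{\Delta n}(\Delta n/N)^{(1+\varepsilon)n}\le\sum_{1\le n\le\delta N}\big[C(n/N)^\varepsilon\big]^n\to0.$$
Suppose there is no such set, and let $f\ge0$ be a unit vector supported on at most $\delta N$ nodes. Integrating over its level sets gives $B:=\sum_{\text{edges }uv}\min(f_u,f_v)^2\le1+\varepsilon$. The corresponding sum of squared maxima is at most $\Delta-B$. By Cauchy–Schwarz,
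$$f^TG_0f\le2\sqrt{B(\Delta-B)}\le2\sqrt{(1+\varepsilon)(b-\varepsilon)}.\tag{17}$$

Suppose that $a<\alpha_c$ with positive probability. For small $\theta$ and some $\beta<\alpha_0$, the limit in Theorem 2 then has $\alpha=a<\beta$ and $t>0$ with positive probability. Choose $\varepsilon$ so that the bound (17) is below $1/\beta$.

On this event, choose $M$ so that $U=\{i:x_i>M\}$ eventually has at most $\delta N$ nodes. The induced subgraph satisfies $(1-\alpha G_0[U])x_U\le(1+\alpha\Delta M)\mathbf 1$. Taking the scalar product with $x_U$ and using (17) gives $\sum_ix_i^2=O(N)$. This contradicts $t>0$.

(ii) For $\alpha=\alpha_c$, no tree is needed. Otherwise we adapt Shearer's caterpillar construction [19]. Put $\lambda=1/\alpha$, and fix $\varepsilon>0$ with $\lambda-\varepsilon>1/\alpha_c\ge2\sqrt2$.

Attach a path to node 1, with $k_j$ leaves on its $j$-th new node. For $y\in\{\lambda-\varepsilon,\lambda+\varepsilon\}$, Gaussian elimination shows that $\lambda_{\max}(G)<y$ exactly when all the pivots
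$$\delta_j=y-k_j/y-1/\delta_{j-1},\qquad1/\delta_0=[(y-G_0)^{-1}]_{11},\tag{18}$$
are positive. By (i), the series for $1/\delta_0$ converges geometrically whp. Any fixed neighborhood of node 1 in $G_0$ is whp a tree. Thus $1/\delta_0\le4/y+o_P(1)$, and $\delta_0\ge\frac12$ whp.

When $k_j=0$, iteration of (18) attracts $[\frac12,\infty)$ uniformly to $\delta_*(y)=(y+\sqrt{y^2-4})/2$, which increases with $y$. Begin with enough zeros, say $n_0$, that
$$\delta_{n_0}(\lambda-\varepsilon)<\delta_*(\lambda)<\delta_{n_0}(\lambda+\varepsilon).$$
Next run (18) at $y=\lambda$ from $\bar\delta_{n_0}=\delta_*(\lambda)$, taking $k_j$ to be the largest integer that keeps $\bar\delta_j\ge\frac12$. For $j>n_0$ this gives $0\le k_j\le\lambda^2$ and $\bar\delta_j<\frac12+1/\lambda<1$.

At $\lambda+\varepsilon$ these pivots exceed $\bar\delta_j$, so they stay positive. At $\lambda-\varepsilon$, as long as the pivots are positive,
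$$\bar\delta_j-\delta_j\ge\varepsilon+\frac{\bar\delta_{j-1}-\delta_{j-1}}{\bar\delta_{j-1}\delta_{j-1}}.$$
By induction this gap is at least $(j-n_0)\varepsilon$, so some pivot is nonpositive within $\lceil1/\varepsilon\rceil$ steps. Stopping after that many steps gives a fixed tree with $|\lambda_{\max}(G)-\lambda|\le\varepsilon$ whp. Now let $\varepsilon\to0$ slowly with $N$. ∎

By (7), the configuration model itself has heavy-tailed limits if $m<\sqrt{\Delta-1}$, and has none if $m\ge2\sqrt{\Delta-1}$. We give two examples.

- Let 99% of the nodes have degree 3 and 1% have degree 10. Then $m\approx2.23<3$. For suitable admissible $\alpha_N\to1/6$, the limit law has infinite mean and tail index between $0.44$ and $0.73$.
- Let $p(k)\propto k^{-\gamma}$ on $\{3,\dots,\Delta\}$, with $\Delta$ large and fixed. Heavy tails occur for $\gamma>5/2$ and do not occur for $2<\gamma<5/2$. The same value $5/2$ is known from eigenvector localization [6].

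At the cutoff $\Delta=173$ used in [2], we have $m\approx9.9$ for $\gamma=3$ and $m\approx4.1$ for $\gamma=4$. Both are below $\sqrt{172}\approx13.1$, so both degree laws admit heavy-tailed limits as $N\to\infty$ at this cutoff. This does not conflict with the simulations of [2], which use $\alpha=1/40<\alpha_0$.

## VI. THE CRITICAL WINDOW FOR A SINGLE HUB

We now ask how close to $1/\lambda_{\max}$ the finite-mean solution can be trusted. Let $F$ consist of $Q$ leaves at node 1, with $Q>\alpha_c^{-2}$ fixed. Any $Q>\Delta^2$ qualifies. Since $\lambda_{\max}\ge\sqrt Q$, the random exponent $s_N=s(1/\lambda_{\max})$ is defined, and it is bounded away from 0 and 1.

**Theorem 4.** *For this network and every fixed $\eta>0$:*

*(i) $d(P_{G,\alpha},P_{\alpha,0})\to0$ in probability, uniformly over $\alpha>0$ with $1-\alpha\lambda_{\max}\ge N^{-1/s_N+\eta}$.*

*(ii) If $0<1-\alpha\lambda_{\max}\le N^{-1/s_N-\eta}$, then all but $o_P(N)$ nodes have $x_i\ge N^{\eta/2}$.*

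The proof rests on the size of the influence of one node on another. In this section $R=R^{G_0}$.

**Lemma 3.** *For fixed $0<\alpha<\alpha_c$ and a uniform node $i$, we have $R_{1i}=N^{-1/s(\alpha)+o_P(1)}$.*

*Proof of the upper bound.* Fix $z\in(s,1)$. By Theorem 3 we may restrict to the event $\alpha\lambda_{\max}(G_0)\le\kappa$, for a constant $\kappa<1$. Walks longer than $C\log N$ then contribute at most $N^{-1/s}$ to $R_{1i}$. Call the remainder $R'_{1i}$.

Cut each walk at its last visit to $v_0=1$, then at its last visit to the next node $v_1$, and so on. This gives
$$R'_{1i}\le R_{11}\sum\gamma_1\cdots\gamma_n .$$
The sum is over self-avoiding paths $v_0,\dots,v_n=i$ with $n\le C\log N$, and $\gamma_k$ is $\alpha$ times the sum over closed walks at $v_k$ avoiding $v_{k-1}$. Each $\gamma_k$ is bounded. Walks longer than $2r$ contribute at most $\alpha\varepsilon_r$ to it, where $\varepsilon_r\to0$.

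A path is specified by its first half-edge and its successive choices of child. The latter name a potential vertex $v$ in generation $n-1$ of $T$. Fix these choices, reveal the path, and then reveal $r$ generations of descendants of each $v_k$, $k\ge1$. This involves at most $M=C_rn$ half-edges.

A pairing finds a new node with $j$ children with conditional probability at most $(1+o(1))q(j)$. Otherwise it is a *collision*, joining half-edges of nodes already seen. Any specified collision has conditional probability at most $1/N$.

Cut each collision edge and complete its two ends with independent Galton–Watson trees. Sum over the possible positions of the collisions. The probability of obtaining a given explored piece of tree, with $J$ collisions, is then at most $(1+o(1))^M(M^2/N)^J$ times its probability under $T$.

For all but $2(r+1)J$ indices $k$, no collision touches the $r$ generations below $v_k$, and so $\gamma_k\le(1+\varepsilon_r)g_{v_k}$. Hence $\gamma_1\cdots\gamma_n\le C_r^J(1+\varepsilon_r)^nL_v$. Since $z<1$, on our event we obtain
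$$\mathbb E\sum_i(R'_{1i})^z\le C\sum_n\big[(1+\varepsilon_r+o(1))\rho(z)\big]^n\sum_J\Big(\frac{C_r\log^2N}{N}\Big)^J.$$
This is bounded for large fixed $r$, because $\rho(z)<1$. Apply Markov's inequality and let $z\downarrow s$.

*Proof of the lower bound.* Fix $0<z<s$. Delete each edge of $T$ independently with probability $\varepsilon$, and divide the component of the root into blocks of $n$ generations. For $|v|=n$, let $\hat L_v$ be $L_v$ computed within the first block.

When $\varepsilon=0$, geometric convergence of the truncations gives $\hat L_v\ge L_v/C$, uniformly in $n$. Since $\rho(z)>1$, we can fix $n$ so that $\mathbb E\sum_{|v|=n}\hat L_v^z>1$. This persists for small $\varepsilon$, and the survival probability tends to 1 as $\varepsilon\to0$.

Give each block root the product of these weights along its ancestry. We apply the growth theorem for general branching processes [20]. It states that almost surely on survival, the number of roots of weight at least $y$ is $y^{-z'+o(1)}$ as $y\to0$, where $\mathbb E\sum\hat L_v^{z'}=1$. Here $z'>z$, so for large $N$ at least $N$ roots have weight at least $N^{-1/z}$.

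To embed this process in $G_0$, start at a half-edge of node 1. For each half-edge explored, draw a uniform half-edge with replacement, and use its owner as the label of the child. Pair the two half-edges if they are distinct and both free. Completing the pairing uniformly at the end gives $G_0$ its correct law.

For large $N$, a drawn node has $j$ children with probability at least $(1-\varepsilon)q(j)$. We can therefore leave some children unexplored, at random, so that the rest form the thinned tree. Its root is retained with probability $1-\varepsilon$. Explore blocks whose roots have weight at least $N^{-1/z}$, and stop after $\lfloor N/\log^2N\rfloor$ blocks.

Given the unlabeled exploration, the labels are independent and uniform among nodes of the appropriate degree. Each is repeated, or equal to 1, with probability $O(\log^{-2}N)$. By (4), the ancestral blocks of an explored root contain $O(\log N)$ vertices. So whp, on survival, at least half of the explored roots have no such label in their ancestral blocks.

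For each of these roots $v$, the ancestral blocks form a subgraph of $G_0$, and hence $R_{1v}\ge\alpha N^{-1/z}$. By expansion, all but $o(N)$ nodes lie within $O(\log\log N)$ steps of these roots. Each step costs at most a factor $\alpha$. Let $\varepsilon\to0$ and then $z\uparrow s$. ∎

*Proof of Theorem 4.* Eliminating the leaves gives, for $i\le N$,
$$x_i=x_i^{G_0}+\zeta R_{1i},\qquad\zeta=\frac{\alpha Q(1+\alpha x_1^{G_0})}{1-\alpha^2QR_{11}}.\tag{19}$$
Whp the norm of $R$ is bounded for $\alpha\le Q^{-1/2}$. So $x_1^{G_0}=O_P(1)$, by (2) and symmetry among nodes of equal degree. Truncating the series and using local convergence also gives $P_{G_0,\alpha}\to P_{\alpha,0}$, uniformly in this range.

The function $\alpha^2QR_{11}$ is convex, has bounded derivative, and rises from 0 to 1 on $[0,1/\lambda_{\max}]$. The denominator in (19) is therefore comparable to $1-\alpha\lambda_{\max}$.

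Apply Lemma 3 on a fine finite grid of attenuations. Since $R$ is monotone in $\alpha$ and $s$ is continuous, we get $R_{1i}\le N^{-1/s_N+o_P(1)}$ for all admissible $\alpha$. The matching lower bound holds when $\alpha\lambda_{\max}\to1$. Both claims now follow from (19). ∎

The end of the window describes the eigenvector centrality $\psi$. In the model of [5], localization on a hub leaves typical nodes with vanishing weight. In the present model we can identify those weights.

**Corollary.** *For this network and a uniform node $i$, we have $\psi_i/\psi_1=N^{-1/s_N+o_P(1)}$. Suppose $1/\lambda_{\max}\to a$ in distribution. Then the empirical law of the entries of $\psi$, divided by their median, converges in distribution to the law of $\widetilde W^{1/s}S$ divided by its median, evaluated at $\alpha=a$.*

*Proof.* Eliminating the leaves gives $\psi_i/\psi_1=R_{1i}/R_{11}$ at $\alpha=1/\lambda_{\max}$. This proves the first claim.

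For the second, take $\theta<\Theta(P_{Q^{-1/2},0})$ and $\alpha_N=\alpha_G(\theta)$. By Theorem 4(i), whp $1-\alpha_N\lambda_{\max}\le1/N$. By Lemma 3, walks longer than $C\log N$ make up a negligible fraction of $R_{1i}$. Hence $R_{1i}(\alpha_N)/R_{1i}(1/\lambda_{\max})\to1$ in probability.

By (19), $\psi_i$ is thus asymptotically proportional to $x_i-x_i^{G_0}$. The empirical law of $x_i$ tends to $P_{a,t}$, and $x_i^{G_0}$ is tight uniformly in $\theta$. Let $\theta\to0$, so that $t\to\infty$. After division by $t^{1/s}$, the difference tends in law to $\widetilde W^{1/s}S$. This law has a positive density on $(0,\infty)$, so the medians converge too. ∎

## VII. CONCLUSIONS AND OUTLOOK

For non-regular degree distributions on $\{3,\dots,\Delta\}$, we have found every nonnegative solution of the cavity equations of [2] and shown that each one occurs on a sequence of networks. The equations hold throughout the admissible range. They need one more parameter, $t$, which the local structure of the network does not determine. Admissibility alone is therefore not enough to make Katz centrality a local quantity, and bounded degrees do not rule out a power-law tail.

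Three cases remain open here. We proved the window exponent $1/s$ only for a single hub; in the unperturbed model it would require control of the rare regions that produce $\lambda_{\max}$. Regular degree distributions are excluded because Lemma 2 then has additional log-periodic solutions. Nodes of degree 1 or 2 would require replacing our expansion argument by one adapted to the giant component.
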